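# Delta-modular ILP Problems of Bounded Codimension, Random Ellipsoids, and Discrepancy of Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integer linear programs in standard form with $k$ equations and in canonical form with $n+k$ inequalities. Let $\Delta$ be the largest absolute value of a rank-order subdeterminant of the constraint matrix, and let $\phi$ be the input size. We give randomized algorithms for optimization and feasibility in both forms. Their expected numbers of arithmetic operations are

- $2.247^k\cdot n\,\Delta\cdot\operatorname{polylog}(n\Delta)+\operatorname{poly}(\phi)$;
- $1.998^k\cdot n^2\Delta^2\cdot\operatorname{polylog}(n\Delta)+\operatorname{poly}(\phi)$, if $\Delta$ is known.

For comparison, the 2026 bounds of Gribanov et al. are about $26742^k\Delta^2$ for optimization and $163.5^k\Delta$ for feasibility. Our dynamic program works inside a random ellipsoid. The main tool is a discrepancy theorem that rounds a whole path at once.

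**Keywords:** integer programming, bounded subdeterminants, discrepancy, random matrices.

## 1 Introduction

We study the following two problems.

**Definition 1.** Let $A\in\mathbb Z^{k\times n}$ have rank $k$, and let $b\in\mathbb Z^k$, $c\in\mathbb Z^n$. The problem in *standard form* is
$$\max\{c^\top x: Ax=b,\ x\in\mathbb Z^n_{\ge0}\}.\tag{ILP-SF}$$

**Definition 2.** Let $A\in\mathbb Z^{(n+k)\times n}$ have rank $n$, and let $b\in\mathbb Z^{n+k}$, $c\in\mathbb Z^n$. The problem in *canonical form* is
$$\max\{c^\top x: Ax\le b,\ x\in\mathbb Z^n\}.\tag{ILP-CF}$$

In both cases, $\Delta=\Delta(A)$ is the largest absolute value of a minor of order $\operatorname{rank}A$, and $\phi$ is the input size.

Eisenbrand & Weismantel [4] and Jansen & Rohwedder [5] solved ILP-SF by dynamic programming near the segment $[0,b]$, with bounds in terms of the largest entry $\Delta_1$ of $A$. Bounds in terms of $(k,\Delta)$ were given in [3] and then improved as follows.

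**Theorem 1** (Cherniavskii, Gribanov, Malyshev & Pardalos [1]). *Up to an additive term $2^{O(k)}\operatorname{poly}(\phi)$, both problems can be solved with $O(\log k)^{2k}\Delta^2/2^{\Omega(\sqrt{\log\Delta})}$ operations, and their feasibility variants with $O(\log k)^k\Delta\log^3\Delta$ operations.*

The best dependence on $k$ that we know from the literature is single-exponential.

**Theorem 2** (Gribanov et al. [2]). *Let $C=24e\sqrt{2\pi}\approx163.5$. ILP-SF can be solved with $C^{2k+o(k)}\Delta^2\log\Delta+\operatorname{poly}(\phi)$ operations, and its feasibility variant with $C^{k+o(k)}\Delta\operatorname{poly}(\phi)$ bit operations.*

The optimization bound is also stated in [2] for ILP-CF, without proof.

Other recent work improves the dependence on the numerical parameter. Tropical convolution is now truly subquadratic [6]. Integer points can be counted in time linear in $\Delta$ for fixed $k$ [7]. Jansen & Schumacher (see [8, Section 1.1]) obtain $2^{O_\eta(k\log^2k)}\Delta_1^{(1+\eta)k}\operatorname{poly}(\phi)$, even with upper bounds on the variables.

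Our main concern is the base of the exponential.

**Theorem 3.** *Each of ILP-SF and ILP-CF, and hence its feasibility variant, can be solved by a randomized algorithm with an expected number of*
$$2.247^k\cdot n\,\Delta\cdot\operatorname{polylog}(n\Delta)+\operatorname{poly}(\phi)$$
*operations. If an integer $D\ge\Delta$ is given, they can also be solved with an expected number of*
$$1.998^k\cdot n^2\Delta D\cdot\operatorname{polylog}(nD)+\operatorname{poly}(\phi)$$
*operations. The answer is correct with probability at least $0.9$, and every returned vector is feasible.*

The inequality $xy\le x^{1+\eta'}+y^{1+1/\eta'}$, with a small $\eta'>0$, separates the dependence on $n$.

**Corollary 1.** *For every fixed $\eta>0$, both problems can be solved, with the same guarantees, in $O(2.25^k\Delta^{1+\eta})+\operatorname{poly}(\phi)$ operations. If $\Delta$ is known, $O(2^k\Delta^{2+\eta})+\operatorname{poly}(\phi)$ operations also suffice.*

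### 1.1 Summary of the Obtained Results

The table omits polynomial terms and factors, as well as factors $2^{o(k)}$.

| Reference | Optimization | Feasibility |
|---|---|---|
| [1] | $O(\log k)^{2k}\Delta^2/2^{\Omega(\sqrt{\log\Delta})}$ | $O(\log k)^k\Delta$ |
| [2] | $26742^k\Delta^2$ | $163.6^k\Delta$ (ILP-SF only) |
| this work | $2.247^k\Delta$ | $2.247^k\Delta$ |
| this work, $\Delta$ known | $1.998^k\Delta^2$ | $1.998^k\Delta^2$ |

Our algorithms are randomized, and their hidden constants, including the degree of the polylogarithm, are large. For fixed $k$ and large $n$, the feasibility bound of Theorem 1 can still be smaller than ours.

### 1.2 A Lower Bound for the Method

Our algorithm chooses its set of states without using $c$, apart from an initial translation. For walks with unit steps, such a set cannot give a base below $\sqrt2$.

To see this, take the $m\times m$ assignment problem with $m$ even, so that $k=2m-1$ and $\Delta=1$. Any perfect matching can be the unique optimum. A walk to it through its submatchings visits a matching with $m/2$ edges. The right-hand side of that matching is compatible with only a $1/\binom m{m/2}$ fraction of all perfect matchings. Constant success probability therefore requires $2^{k/2-o(k)}$ states.

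### 1.3 Proof Sketch of Main Theorem 3

Let $z$ be the optimal solution after lexicographic tie-breaking. Every integer vector $0\le y\le z$ is optimal for its own right-hand side; compare the witness propagation of [9]. A table that stores solutions can therefore follow any walk below $z$, even one that is not monotone. We need a short walk from $0$ to $z$ whose image stays in a small region around $[0,b]$.

As in [2], we first normalize the columns by an approximate Löwner ellipsoid. The algorithm of [2] then works in a ball. We first multiply by a Gaussian matrix with $K\approx5k/4$ rows. After this, every large set of columns has many directions in which fractional coordinates can be moved cheaply.

Rounding along small eigenvectors was used in discrepancy by Larsen [10]. Hessian descent for random energies is due to Subag [11], and a version with a potential on the cube appears in [12]. We push a whole path down at once. Since there are many descent directions, consecutive ones can be chosen orthogonal, and the path does not tear.

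This gives the base $1.998$, but the walk has length at least $\|z\|_1$. To shorten it, the algorithm extrapolates from the stored solution and jumps. The jumps need a slightly larger region, which gives the base $2.247$.

### 1.4 Complexity Model and Other Assumptions

We count arithmetic operations on rationals of size $\operatorname{poly}(\phi)$. The norm $\|\cdot\|$ is Euclidean. For a real vector $q$ and a real number $x$ with fractional part $\{x\}$, put
$$\operatorname{cell}(q)=\prod_i\bigl[\lfloor q_i\rfloor,\lceil q_i\rceil\bigr],\qquad w(x)=4\{x\}(1-\{x\}).$$
If $p\in\operatorname{cell}(q)$, then $\operatorname{cell}(p)\subseteq\operatorname{cell}(q)$. Throughout, $\varepsilon\le1/8$ is a sufficiently small positive rational constant. The constants in $O(\varepsilon)$ and $O(\sqrt{\varepsilon K})$ do not depend on $\varepsilon$.

## 2 Generalized ILP Problem and the Proof of Theorem 3

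As in [1], we treat both forms together. Let $\mathcal G$ be an Abelian group of order $r$, given by a basis, and let $A\in\mathbb Z^{k\times n}$ have rank $k$. Consider
$$\max\Bigl\{c^\top x: Ax=b,\ \sum_ix_ig_i=g_0,\ x\in\mathbb Z^n_{\ge0}\Bigr\},\qquad g_0,\dots,g_n\in\mathcal G.\tag{Gen}$$

**Theorem 4.** *Both statements of Theorem 3 hold for (Gen), with $r\Delta$ in place of $\Delta$.*

*Proof of Theorem 3.* ILP-SF is the case $r=1$. By [3, Lemma 4], restated as [1, Lemma 1], ILP-CF reduces in polynomial time to (Gen) with $k$ equations and $n+k$ variables. The new matrix $\hat A$ satisfies $r\Delta(\hat A)=\Delta(A)$. The extra factor polynomial in $k$ is absorbed by the slack in Section 5.4. ∎

## 3 Random Ellipsoid

In this section $m=k+1\ge8$ is divisible by $4$, and $K=5m/4$. Let $a_1,\dots,a_n$ be the columns of $A$.

In polynomial time one can find a convex combination $H$ of the matrices $a_ia_i^\top$ with $a_i^\top H^{-1}a_i\le m$ for all $i$ (Khachiyan [13]). Start with equal weights. While some $i$ violates the inequality, replace $H$ by $(1-\theta)H+\theta a_ia_i^\top$, where $\theta=1/(2k^2)$. Each step multiplies $\det H$ by at least $1+\theta/2$, and the total growth is at most $n^k$.

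Put $T=(mH)^{-1/2}$, so that $\|Ta_i\|\le1$. Let $X\in\mathbb R^{K\times k}$ have independent standard Gaussian entries, and define
$$R=XT/\sqrt K,\qquad M=RA.$$

### 3.1 Counting Integer Points

**Lemma 1.** *For every fixed $v\in\mathbb R^k$, the expected number of $u\in\mathbb Z^k$ with $\|R(u-v)\|^2\le\beta K$ is $O(e^{0.6919k}\Delta)$ for $\beta=0.037$, and $O(e^{0.8095k}\Delta)$ for $\beta=0.0475$.*

*Proof.* Put $\vartheta(a)=\sum_{j\in\mathbb Z}e^{-aj^2}$ and $\Theta(a)=\sum_{u\in\mathbb Z^k}e^{-a\|T(u-v)\|^2}$. Poisson summation gives
$$\sum_je^{-a(j-x)^2}\le\vartheta(a)=\sqrt{\pi/a}\;\vartheta(\pi^2/a)\qquad(x\in\mathbb R).$$

Since $THT=I/m$, the weighted mean squared distance of the vectors $Ta_i$ from any subspace of codimension $j$ is $j/m$. A greedy choice therefore gives a basis among them whose squared Gram–Schmidt lengths are at least $k/m,\dots,1/m$.

The lattice $T\mathbb Z^k$ is a union of at most $\Delta$ cosets of the lattice generated by this basis. Summing over each coset one coordinate at a time, we get
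$$\Theta(a)\le\Delta\prod_{j=1}^k\vartheta(aj/m)\le\Delta\exp\Bigl(m\int_0^1\ln\vartheta(ax)\,dx\Bigr).$$
For $0<\lambda\le9$ and $\xi>0$, this implies
$$\Theta(\lambda\xi)\le\Delta\exp\Bigl(\frac m2\ln\frac{\pi e}{\lambda\xi}+m\Psi(5\xi)\Bigr),\qquad\Psi(x)=\frac1x\int_0^x\ln\vartheta\Bigl(\frac{5\pi^2}{9u}\Bigr)du.\tag{1}$$
Write $I(x)=x-1-\ln x$. The Appendix shows that
$$\Psi(x)\le0.003\ \text{ for }x\le1,\qquad\Psi(x)\le0.003+I(x)/8\ \text{ for all }x>0.\tag{2}$$

For fixed $u$, the variable $\|R(u-v)\|^2$ is distributed as $\xi\|T(u-v)\|^2$ with $\xi=\chi^2_K/K$. So the expected count is at most $e^{\lambda\beta K}\,\mathbb E\,\Theta(\lambda\xi)$. By Stirling's formula, $\xi$ has density at most $\sqrt K\,\xi^{-1}e^{-5mI(\xi)/8}$. Moreover,
$$\frac12\ln\frac{\pi e}{\lambda\xi}-\frac58I(\xi)=J_\lambda-\frac18I(5\xi),\qquad J_\lambda=\frac12\ln\frac{\pi e^2}\lambda-\frac18\ln5.$$

We apply (1) and (2) on $(0,1/5]$ and on $[1/5,1]$. On the first interval we use $\int_0^1x^{-1}e^{-mI(x)/8}dx<2$. For $\xi\ge1$ we use $\Theta(\lambda\xi)\le\Theta(\lambda)$. The expected count is then at most
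$$O(\sqrt K)\,\Delta\exp\bigl(m(\tfrac54\lambda\beta+J_\lambda+0.003)\bigr).$$
The coefficient of $m$ is less than $0.69183$ for $(\beta,\lambda)=(0.037,9)$, and less than $0.80947$ for $(\beta,\lambda)=(0.0475,8)$. ∎

### 3.2 Flexible Matrices

**Definition 3.** A matrix $M\in\mathbb R^{K\times S}$ is *$(\varepsilon,\delta)$-flexible* if its columns have squared norm at most $1+\varepsilon$ and the following holds. For every $F\subseteq S$ with $|F|\le5K$ and every $\omega\in[\varepsilon,1]^F$ with $\sum_{i\in F}\omega_i^{-2}\ge K$, there is a subspace of $\mathbb R^F$ of dimension at least $\delta K$ on which
$$\|Mv\|^2\le\sum_{i\in F}\bigl((1-\omega_i)^2+\varepsilon\bigr)v_i^2.$$

We use the following case of the Marchenko–Pastur theorem.

**Theorem 5** ([14]; see also [15, Theorem 1.1]). *Let $Y$ be a $K\times j$ standard Gaussian matrix, where $K\to\infty$ and $j/K\to\alpha\in(0,\infty)$. Let $\Gamma$ be a deterministic diagonal $j\times j$ matrix whose empirical spectral distribution converges to a probability measure $\nu$. Then the empirical spectral distribution of $Y^\top Y/K-\Gamma$ converges in probability to a measure $\mu$. Its transform $\mathfrak s(\zeta)=\int(x-\zeta)^{-1}d\mu(x)$ satisfies, for $\operatorname{Im}\zeta>0$,*
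$$\mathfrak s(\zeta)=\int\frac{d\nu(\gamma)}{\theta(\zeta)-\gamma},\qquad\theta(\zeta)=\frac1{1+\alpha\mathfrak s(\zeta)}-\zeta.$$

**Lemma 2.** *There are $\delta,C_1>0$, depending only on $\varepsilon$, with the following property. Let $S$ be a fixed set of at most $s$ columns, where $s\ge2$ and $K\ge C_1\ln s$. Then $M_S=RA_S$ is $(\varepsilon,\delta)$-flexible with probability at least $0.9$.*

*Proof.* Put $\eta=\varepsilon/30$. Given $F$ and $\omega$, choose multiples $\gamma_i$ of $\eta$ with $\eta\le\gamma_i-(1-\omega_i)^2\le2\eta$. Then $\gamma_i<1$. The logarithmic derivative of $(1-\sqrt\gamma)^{-2}$ is at least $4$, so
$$\sum_{i\in F}(1-\sqrt{\gamma_i})^{-2}\ge(1+\eta)K.\tag{3}$$
There are at most $(1+s/\eta)^{5K}$ such pairs $(F,\gamma)$. Fix one of them. Let $\Gamma=\operatorname{diag}(\gamma)$, let $Y$ be a $K\times|F|$ standard Gaussian matrix, and let $W=Y^\top Y/K$. For symmetric $B$ define
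$$\psi(B)=\mathbb E\operatorname{tr}(B-W)_+,$$
where $(\cdot)_+$ is the positive part.

**Step 1: $\psi(\Gamma+\eta I)\ge\delta_0K$ for large $K$, where $\delta_0=\delta_0(\eta)>0$.**

Otherwise there is a sequence of counterexamples with $K\to\infty$ and $\psi(\Gamma+\eta I)/K\to0$. The $\gamma_i$ lie in a fixed finite subset of $(0,1)$. Passing to a subsequence, we can apply Theorem 5 with a finitely supported $\nu$. Here $\alpha>0$ by (3).

In the limit, $\int(\eta-x)_+\,d\mu=0$, so $\mu$ is supported on $[\eta,\infty)$. Hence $\mathfrak s$ extends continuously to $(-\infty,0]$, where it is finite and positive. On this ray $\theta$ cannot equal an atom of $\nu$, since the integral in Theorem 5 would be unbounded nearby. Also $\theta(\zeta)\to+\infty$ as $\zeta\to-\infty$. Therefore $\theta=\theta(0)\in(0,1)$ exceeds every atom.

Using $\alpha\mathfrak s(0)=(1-\theta)/\theta$ and $\theta+\gamma/\theta\ge2\sqrt\gamma$, we obtain the contradiction
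$$1=\alpha\int\frac{d\nu(\gamma)}{(1-\theta)(1-\gamma/\theta)}\ge\alpha\int\frac{d\nu(\gamma)}{(1-\sqrt\gamma)^2}\ge1+\eta.$$

**Step 2: reduction to orthonormal columns.** Put
$$G=(TA_F)^\top TA_F+\eta^2I,\qquad\Gamma'=(1+\eta^2)(\Gamma+\eta I),\qquad B=G^{-1/2}\Gamma'G^{-1/2}.$$
Then $0\preceq B\preceq2\eta^{-2}I$. The matrix $B$ has the same spectrum as $B'=\Gamma'^{1/2}G^{-1}\Gamma'^{1/2}$, and $B'_{ii}\ge\Gamma'_{ii}/G_{ii}\ge\gamma_i+\eta$.

The function $\psi$ is convex, monotone, and invariant under orthogonal conjugation. Averaging over conjugations by diagonal sign matrices gives
$$\psi(B)=\psi(B')\ge\psi(\operatorname{diag}B')\ge\delta_0K.$$

**Step 3: concentration** (compare [16]). Let $f(Y)=\operatorname{tr}(B-W)_+$, and let $P$ project onto the positive eigenspace of $B-W$. Then $\|YP\|_{\rm F}^2\le K\operatorname{tr}B$. If $d=\|Y-Y'\|_{\rm F}$, then
$$f(Y)-f(Y')\le\frac{\|Y'P\|_{\rm F}^2-\|YP\|_{\rm F}^2}K\le2d\sqrt{\operatorname{tr}B/K}+\frac{d^2}K.$$
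Subdividing the segment $[Y,Y']$ shows that $f$ is $(7/\eta)$-Lipschitz. By Gaussian concentration, $f(Y)\ge\delta_0K/2$ except with probability $e^{-\delta_1K^2}$, where $\delta_1=\delta_1(\eta)>0$. In that case $B-W$ has at least $\delta K$ positive eigenvalues, with $\delta=\delta_0\eta^2/4$.

**Step 4: return to $M$.** Let $X'$ be an independent $K\times|F|$ standard Gaussian matrix. The matrix $M'=M_F+\eta X'/\sqrt K$ is distributed as $YG^{1/2}/\sqrt K$. So $\Gamma'-M'^\top M'$ is distributed as $G^{1/2}(B-W)G^{1/2}$. Except with probability $e^{-\delta_1K^2}$, we therefore have $\|M'v\|^2\le v^\top\Gamma'v$ on a subspace of dimension at least $\delta K$.

If also $\|X'\|_{\rm op}\le7\sqrt K$, then on this subspace
$$\|Mv\|^2\le\bigl(\|M'v\|+7\eta\|v\|\bigr)^2\le\sum_i(\gamma_i+28\eta)v_i^2.\tag{4}$$
Since $\mathbb E\|X'\|_{\rm op}\le\sqrt K+\sqrt{5K}$, the norm condition has probability at least $1/2$, independently of $X$. Hence $X$ admits no such subspace satisfying (4) with probability at most $2e^{-\delta_1K^2}$.

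Finally, $\gamma_i+28\eta\le(1-\omega_i)^2+\varepsilon$. Each column violates its norm bound with probability $e^{-\Omega(\varepsilon^2K)}$. A union bound completes the proof when $C_1$ is large. ∎

## 4 Discrepancy of Paths

In this section $|S|\le s$, and all vectors lie in $\mathbb R^S$ unless stated otherwise.

### 4.1 Rounding One Point

The algorithm itself performs only the following rounding.

**Lemma 3.** *There is a deterministic procedure $\operatorname{Round}$ that takes a rational vector $q$, uses $\operatorname{poly}(s,K)$ operations, and either fails or returns an integer vector $h\in\operatorname{cell}(q)$. If $M$ is $(\varepsilon,\delta)$-flexible, it does not fail, and $\|M(h-q)\|^2\le(1/24+2\varepsilon)K$.*

*Proof.* Choose nonincreasing rationals $\lambda_j$ with $4\varepsilon\le\lambda_j-(1-\sqrt{j/K})^2\le5\varepsilon$ for $0\le j\le K$. Put $\lambda_j=0$ for $j>K$. Start with $p=q$.

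Suppose $p$ has $j\ge1$ fractional coordinates. By symmetric Gaussian elimination, find an integer vector $v\ne0$ supported on them with $\|Mv\|^2\le\lambda_j\|v\|^2$, and fail if there is none. For flexible $M$ such a vector exists:

- if $j>K$, take a kernel vector;
- if $\varepsilon^2K\le j\le K$, use Definition 3 with $\omega_i=\sqrt{j/K}$;
- otherwise, take a unit vector.

The function $E_j(p)=\|M(p-q)\|^2+\frac14\lambda_j\sum_iw(p_i)$ is concave on the segment $(p+\mathbb Rv)\cap\operatorname{cell}(p)$. Move to the better endpoint. This makes another coordinate integral and multiplies the common denominator by an entry of $v$, so sizes stay polynomial.

When at most $j-1$ coordinates are fractional, $E_{j-1}-E_j\le(j-1)(\lambda_{j-1}-\lambda_j)/4$. Induction gives $E_j\le\frac14(j\lambda_j+\sum_{i>j}\lambda_i)$. It remains to take $j=0$ and use $\int_0^1(1-\sqrt x)^2dx=1/6$. ∎

### 4.2 Paths with Few Fractional Coordinates

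**Lemma 4.** *Let $0<\sigma<1$. Consider a polygonal path with integer endpoints whose edges have $\ell_\infty$-length at most $1$. There are points $x_0,\dots,x_J$ in order along it, including all corners and endpoints and numbering $O(s^3/\sigma)$ per edge, and points $q_j\in\operatorname{cell}(x_j)$, such that*
$$Aq_j=Ax_j,\qquad\|q_{j+1}-q_j\|_1\le\sigma,$$
*and every $q_j$ has at most $5k+4$ fractional coordinates.*

*Proof.* Cut each edge into at most $s+1$ pieces, each contained in a closed unit cube of the integer grid. For each endpoint $x$ of a piece, choose a vertex $\hat x$ of $\{q\in\operatorname{cell}(x):Aq=Ax\}$. It has at most $k$ fractional coordinates.

Consider a piece $[x,x']$. Let $E$ be the set of coordinates in which $\hat x$ and $\hat x'$ are different integers, and let $d=|E|$. If $d=0$, join $\hat x$ to $\hat x'$ by a segment. Otherwise let $A'$ have the columns $(\hat x'_i-\hat x_i)a_i$, $i\in E$.

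We use the argument of Grinberg & Sevastyanov [17]. Put $u^d=\mathbf 1$, and let $u^{j-1}$ be a vertex of
$$\Bigl\{u\in[0,1]^E:\ \operatorname{supp}u\subseteq\operatorname{supp}u^j,\ \ A'u=\tfrac{j-1}dA'\mathbf 1,\ \ \mathbf 1^\top u=j-1\Bigr\}.$$
This polytope contains $\frac{j-1}ju^j$. Each $u^j$ has at most $k+1$ fractional entries. Thus $|\operatorname{supp}u^j|\le j+k+1$, and at least $j-2k-3$ entries equal $1$ in both $u^{j-1}$ and $u^j$. So every point of $[u^{j-1},u^j]$ has at most $3k+4$ fractional entries.

Let $u(\theta)$ be the piecewise linear path with $u(j/d)=u^j$. Put $q_i(\theta)=\hat x_i+u_i(\theta)(\hat x'_i-\hat x_i)$ for $i\in E$, and interpolate the other coordinates linearly. At most $2k$ of the latter are fractional.

For $x(\theta)=(1-\theta)x+\theta x'$ we have $Aq(\theta)=Ax(\theta)$. For $0<\theta<1$, the box $\operatorname{cell}(x(\theta))$ contains $\hat x$ and $\hat x'$, and hence $q(\theta)$. Subdividing the linear pieces of $q(\cdot)$ completes the proof. ∎

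### 4.3 A Family of Potentials

Using only multiples of $w$ would give the constant $1/24$ again. To get a base below $2$, we need the smaller constant
$$\beta_0=3833/103680<0.03697.$$
For $\rho\ge0$ define coefficients $e_0,e_1,e_2\ge0$ and a function $f$ as follows.

| Range of $\rho$ | $e_0$ | $e_1$ | $e_2$ | $f(\rho)$ |
|---|---|---|---|---|
| $[0,1/3)$ | $0$ | $0$ | $\rho^2$ | $22\rho/15$ |
| $[1/3,1/2)$ | $0$ | $\rho(3\rho-1)$ | $\rho(1-2\rho)$ | $(62\rho-3)/30$ |
| $[1/2,1)$ | $\rho(2\rho-1)$ | $\rho(1-\rho)$ | $0$ | $(8\rho-1)/3$ |
| $[1,\infty)$ | $\rho^2$ | $0$ | $0$ | $2\rho$ |

The coefficients are continuous in $\rho$ and sum to $\rho^2$. With $w=w(x)$, put
$$\kappa_\rho(x)=e_0+e_1w+e_2w^2,\qquad U_\rho(x)=\frac w4\Bigl(e_0+e_1\frac{4+w}6+e_2\frac{8+2w+w^2}{15}\Bigr).$$

**Lemma 5.**

1. *$U_\rho\ge0$, the function $\kappa_\rho$ is $4$-Lipschitz, and $U_\rho''=-2\kappa_\rho$ outside $\mathbb Z$.*
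2. *$\sqrt w\,(1-\sqrt{\kappa_\rho})\le\max\{0,1-\rho\}$.*
3. *$\partial_\rho U_\rho\le f(\rho)\,w/4$ inside each range.*
4. *$\frac14\int_0^1f(\rho)(1-\rho)^2d\rho=\beta_0$.*

*Proof.* Claim 1 follows from $w'^2=16(1-w)$, $w''=-8$ and $e_1+2e_2\le1$.

Claim 2 is clear for $\rho=0$ and for $\rho\ge1$. Otherwise put $u=\sqrt w$. By Jensen's inequality, $\sqrt{\kappa_\rho}\ge(e_0+e_1u+e_2u^2)/\rho$. The right side is piecewise linear in $\rho$, so it suffices to check $\rho=0,\frac13,\frac12,1$. The resulting inequalities are $u\le1$, $u-u^3/3\le2/3$, $u-u^2/2\le1/2$ and $0\le0$.

For Claim 3, differentiate the bracket in $U_\rho$ with respect to $\rho$. In the first range the result is largest at $w=1$. The same holds in the second range, where its derivative in $w$ is at least $(3-2\rho)/30$. In the third range it is largest at $w=0$, and in the fourth it is constant. These maxima equal $f(\rho)$.

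For Claim 4, the three integrals are $121/2430$, $3307/77760$ and $1/18$. ∎

### 4.4 Rounding a Whole Path

Put $\sigma=\varepsilon^2$. Let $q_0,\dots,q_J$ be points with $\|q_{j+1}-q_j\|_1\le\sigma$, each with at most $5K$ fractional coordinates, where $q_0$ and $q_J$ are integral. Let $o_0,\dots,o_J\in\mathbb R^K$ be arbitrary.

**Definition 4.** A *chain* is a sequence of pairs $(p,j)$ such that:

- the indices $j$ are nondecreasing and take all the values $0,\dots,J$;
- consecutive points $p$ are at $\ell_1$-distance at most $\sigma$;
- $p\in\operatorname{cell}(q_j)$ and $M(p-q_j)\perp o_j$.

**Theorem 6.** *Let $M$ be $(\varepsilon,\delta)$-flexible, and let $K$ be large in terms of $\varepsilon$ and $\delta$. There is a chain in which every index occurs at most $K^{C_2}$ times, where $C_2=C_2(\varepsilon,\delta)$, and every pair satisfies*
$$\|M(p-q_j)\|^2+\frac1{4\varepsilon}\sum_iw(p_i)\le(\beta_0+O(\varepsilon))K.$$

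*Proof.* Define
$$\Phi_\rho(p,j)=\|M(p-q_j)\|^2+\sum_i\bigl(U_\rho(p_i)+\varepsilon w(p_i)\bigr),\qquad\Lambda(\rho)=\max\{\varepsilon,1-\rho\}^2+80\sigma.$$
Let $\gamma=\varepsilon\sigma^2\delta/2$. Partition $[0,\varepsilon^{-1/2}]$ into a constant number of intervals $[\rho,\rho']$ with $\frac54\int_\rho^{\rho'}f\le\gamma$.

**Claim.** Suppose a chain satisfies $\Phi_\rho\le V$, where $V\le K$. Replacing each pair by at most $10K+1$ pairs with the same index, we can obtain a chain with
$$\Phi_{\rho'}\le V'+O_\varepsilon(\sqrt K),\qquad V'=V+\frac K4\int_\rho^{\rho'}f\Lambda.$$

The Claim implies the theorem. The chain $(q_j,j)$ has $\Phi_0\le5\varepsilon K$. By Lemma 5, $\frac14\int_0^{\varepsilon^{-1/2}}f\Lambda=\beta_0+O(\varepsilon)$. Finally, $U_\rho=w/(4\varepsilon)$ at $\rho=\varepsilon^{-1/2}$.

To prove the Claim, write $\Phi=\Phi_{\rho'}$ and $\kappa=\kappa_{\rho'}$. Call a pair *heavy* if $\sum_iw(p_i)\ge K\Lambda(\rho')$, and *light* otherwise. The first and last pairs are light. Since $\Lambda$ is nonincreasing and $\sum_iw(p_i)\le5K$, Lemma 5(3) gives
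$$\Phi\le V'\ \text{ on light pairs},\qquad\Phi\le V+\gamma K\ \text{ on all pairs}.\tag{5}$$
Also $\|M(p-q_j)\|\le\sqrt K$, so the values of $\Phi$ at consecutive pairs differ by $O_\varepsilon(\sqrt K)$.

*Descent directions.* Let $(p,j)$ be heavy. Let $F$ be the set of coordinates of $p$ at distance at least $4\sigma$ from $\mathbb Z$. The other coordinates contribute at most $80\sigma K$ to $\sum_iw(p_i)$. Put $\omega_i=\max\{\varepsilon,1-\sqrt{\kappa(p_i)}\}$. Lemma 5(2) gives $w(p_i)\,\omega_i^2\le\max\{\varepsilon,1-\rho'\}^2$, so $\sum_{i\in F}\omega_i^{-2}\ge K$.

Since $(1-\omega_i)^2\le\kappa(p_i)$, flexibility gives a subspace of $\mathbb R^F$ of dimension at least $\delta K$ on which
$$\|Mv\|^2\le\sum_i(\kappa(p_i)+\varepsilon)v_i^2.\tag{6}$$

We now assign a vector $v$ to each pair, in order. Let $v^-$ be the vector of the preceding pair, or $0$ for the first pair. For the current pair define the quadratic form
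$$\mathcal Q(x)=\|Mx\|^2-\sum_i(\kappa(p_i)+3\varepsilon)x_i^2.$$
For a light pair, put $v=0$. For a heavy pair, restrict the subspace in (6) by five linear conditions:

- $v$ is orthogonal to the gradients of $\Phi$ in the coordinates $F$ at the current pair and at the next pair;
- $Mv$ is orthogonal to the vectors $o_j$ of these two pairs;
- $v$ is $\mathcal Q$-orthogonal to $v^-$.

Take a vertex $v$ of the intersection of the remaining subspace with $[-\sigma,\sigma]^F$. At least $\delta K-5$ of its coordinates equal $\pm\sigma$, so $\varepsilon\|v\|^2\ge\gamma K$.

*The new chain.* Replace $(p,j)$ by points along the two segments
$$p+v^-\ \longrightarrow\ p+v^-+v\ \longrightarrow\ p+v,$$
each divided into $5K$ equal steps, all with index $j$. Every coordinate that moves is at distance at least $3\sigma$ from $\mathbb Z$ and moves by at most $2\sigma$. The new points therefore lie in $\operatorname{cell}(p)$. Both $Mv^-$ and $Mv$ are orthogonal to $o_j$. The next block starts with the same displacement $v$ with which this block ends. So the result is a chain.

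*The new values.* A new point is $p+x$, where $x=\alpha v^-+\alpha'v$ with $\alpha,\alpha'\in[0,1]$ and $\max\{\alpha,\alpha'\}=1$. The linear term of Taylor's formula at $(p,j)$ vanishes on $x$. By Lemma 5(1) and $8\sigma\le\varepsilon$,
$$\Phi(p+x,j)-\Phi(p,j)\le\|Mx\|^2-\sum_i(\kappa(p_i)+4\varepsilon-8\sigma)x_i^2\le\mathcal Q(x).$$
By (6), $\mathcal Q(v)\le-\varepsilon\|v\|^2$. By (6) at the preceding pair and the Lipschitz bound on $\kappa$, also $\mathcal Q(v^-)\le-\varepsilon\|v^-\|^2$. The two vectors are $\mathcal Q$-orthogonal, so
$$\Phi(p+x,j)\le\Phi(p,j)-\varepsilon\bigl(\alpha^2\|v^-\|^2+\alpha'^2\|v\|^2\bigr).$$

If the current pair and its predecessor are both heavy, the decrease is at least $\gamma K$, and (5) gives $\Phi(p+x,j)\le V$. Otherwise one of them is light, and $\Phi(p+x,j)\le\Phi(p,j)\le V'+O_\varepsilon(\sqrt K)$. This proves the Claim. ∎

## 5 Proof of Theorem 4

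We call the two bounds of the theorem *variant I* (base $2.247$) and *variant II* (base $1.998$). In variant II an integer $D\ge r\Delta$ is given. In variant I put $D=r\det(AA^\top)$, so that $r\Delta\le D\le rn^k\Delta^2$.

### 5.1 Estimating the Parameters

Solve the LP relaxation, which ignores the group constraint. If it is infeasible, stop. If it is unbounded, then (Gen) is either infeasible or unbounded, and we decide which by replacing $c$ with $0$. So let $v$ be an optimal vertex. In the correctness proof we assume that (Gen) is feasible.

**Norm.** We use the argument of Cook et al. [18]. Let $z$ be an optimal integer solution closest to $v$ in the $\ell_1$-norm. Write $z-v=\sum_j\lambda_ju_j$, $\lambda_j>0$, as a sign-compatible combination of at most $n$ integer circuits with $\|u_j\|_1\le(k+1)\Delta$.

Suppose $\lambda_j\ge r$. Then $v+ru_j$ is LP-feasible, so $c^\top u_j\le0$. Hence $z-ru_j$ is an optimal solution closer to $v$, a contradiction. Therefore $\|z-v\|_1\le\chi:=n(k+1)D$.

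Translate each variable $x_i$ by $\max\{0,\lceil v_i\rceil-\chi\}$. Since $v$ has at most $k$ nonzero entries, the new instance has an optimal solution of $\ell_1$-norm at most $(k+1)\chi$. Let $Z\ge2$ be the least power of two with $Z\ge(k+1)\chi$.

**Order.** Order vectors lexicographically by $(-c^\top x,\mathbf 1^\top x,x_1,\dots,x_n)$. From now on, $z$ is the least feasible vector. It is optimal, and $\|z\|_1\le Z$. The *key* of an integer vector $y$ is $(Ay,\sum_iy_ig_i)$.

**Lemma 6.** *Every integer vector $0\le y\le z$ is the least nonnegative integer vector with its key.*

*Proof.* If $y'$ were smaller, then $z-y+y'$ would be feasible and smaller than $z$. ∎

**Support** (compare [19]). Let $S=\operatorname{supp}z$. By Lemma 6, the vectors in $\{0,1\}^S$ have distinct keys. If $B$ is a basis of $A$ with $|\det B|=\Delta$, their images lie in $B[-|S|,|S|]^k$. Hence $2^{|S|}\le D(2|S|+1)^k$. Let $s$ be the largest integer with $2^s\le D(2s+1)^k$, or $2$ if that is larger. Then $|S|\le s=O(k^2+\log(2D))$.

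**Padding.** Add new variables, each with its own equation $x_i=0$, until the number $k'$ of equations is large enough for Section 3, Lemma 2 and Theorem 6, and $4$ divides $k'+1$. This changes neither $\Delta$ nor $S$, and $k'=k+O(\log s)$. Put $K=5(k'+1)/4$ and construct $R$ and $M$.

### 5.2 Dynamic Program

We choose times $0=t_0<\dots<t_L=1$ and write $\tau_l=t_{l+1}-t_l$. Put $Q=9s^2$.

- **Variant I.** Put $\beta=0.0475$. Take the points $0$, $1$, $2^{-j}$ and $1-2^{-j}$ for $1\le j\le\log_2Z$. Divide each gap between them into $Q$ equal parts. Then $L=O(s^2\log Z)$.
- **Variant II.** Put $\beta=0.037$, $L=Z$ and $t_l=l/Z$.

Step $l$ is *short* if $\tau_l\le1/Z$, and *long* otherwise. A long step satisfies
$$Q\tau_l\le\min\{t_l,1-t_{l+1}\}.\tag{7}$$
For $a\in\{0,\dots,s\}$ and a vector $x$, let $[x]_a$ be the vector with entries $\frac1s\lfloor sx_i+\frac a{s+1}\rfloor$.

The algorithm keeps a table of integer vectors, stored sparsely. To *prune at time $t$*, it first discards every $y$ that violates one of the conditions
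$$y\ge0,\qquad|\operatorname{supp}y|\le s,\qquad\|y\|_1\le Z,\qquad\|R(Ay-tb)\|^2\le\beta K.$$
It then keeps only the least vector for each key.

Let $N=s^3K^{C_3}$ for a large constant $C_3$. Start with the table $\{0\}$. For $l=0,\dots,L$, run *phase $l$*:

1. Repeat $N$ times: add all vectors that differ from a stored vector by $\pm1$ in one coordinate, and prune at time $t_l$.
2. If $l<L$ and step $l$ is long, add $y+\operatorname{Round}([\tau_ly/t_l]_a)$ for every stored $y$ and every $a$. Failed calls are ignored.
3. If $l<L$, prune at time $t_{l+1}$.

Return the vector with key $(b,g_0)$. If there is none, report infeasibility. A returned vector is always feasible.

### 5.3 Correctness

By Lemma 2, it suffices to show that $z$ is found whenever $M_S$ is flexible. All vectors below are supported on $S$.

**Lemma 7.** *For every $l<L$ there is an integer vector $h_l$ such that $d_l=h_l-\tau_lz$ has the following properties.*

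1. *$\|d_l\|_\infty\le1$. Moreover, $\|Md_l\|\le2$ for a short step, and $\|Md_l\|\le\sqrt{(1/24+2\varepsilon)K}+2$ for a long step.*
2. *The points $t_lz-d_l/2$ and $t_{l+1}z+d_l/2$ lie in the box $[0,z]$.*
3. *If $y$ is in the table after line 1 of phase $l$ and $\|y-t_lz\|_\infty\le2$, then $y+h_l$ is in the table before line 3.*

*Proof.* For a short step take $h_l=0$. Then $\|d_l\|_1\le1$, and all claims are immediate.

For a long step put $x=\tau_lz$. Every $y$ as in Claim 3 satisfies
$$\|s\tau_ly/t_l-sx\|_\infty\le2s/Q<\frac1{2(s+1)}.$$
For each $i\in S$, at most one value of $a$ puts $sx_i+a/(s+1)$ within distance $2s/Q$ of an integer. So there is an $a$ with $[\tau_ly/t_l]_a=[x]_a$ for all such $y$. Put $q=[x]_a$ and $h_l=\operatorname{Round}(q)$. This gives Claim 3.

We have $|q_i-x_i|\le1/s$ and $|(h_l)_i-q_i|\le1-1/s$. Together with Lemma 3, this gives Claim 1.

If $q_i=0$, then $|(d_l)_i|=x_i$. Otherwise $sx_i\ge1/(s+1)$, so $|(d_l)_i|\le1\le Qx_i$. In both cases $|(d_l)_i|\le Q\tau_lz_i$, and Claim 2 follows from (7). ∎

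**A fractional path.** Put $d_{-1}=d_L=0$ and $H_l=h_0+\dots+h_{l-1}$. Assign to phase $l$ the segment
$$\text{from }\ t_lz+d_{l-1}/2\ \text{ to }\ t_lz-d_l/2.$$
It lies in $[0,z]$ and has $\ell_\infty$-length at most $1$. Adding $h_l$ to its end gives the start of the next segment. So, after translating the $l$-th segment by $-H_l$, the segments form a polygonal path from $0$ to $z-H_L$.

Apply Lemma 4 to this path with $\sigma=\varepsilon^2$, noting that $5k'+4\le5K$. For an index $j$ of phase $l$, put
$$o_j=M(q_j+H_l-t_lz).$$
Since $Aq_j=Ax_j$, this vector lies between $Md_{l-1}/2$ and $-Md_l/2$. At the index shared by phases $l$ and $l+1$, the two definitions give $\mp Md_l/2$, so they impose the same orthogonality condition.

Take the chain of Theorem 6. Divide it into phases at the last pair with each shared index; that pair belongs to both phases. Every pair satisfies $\sum_iw(p_i)\le4\varepsilon K$. By orthogonality, a pair of phase $l$ also satisfies
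$$\|R(A(p+H_l)-t_lb)\|^2=\|M(p-q_j)\|^2+\|o_j\|^2\le(\beta_*+O(\varepsilon))K.\tag{8}$$
Here $\beta_*=\beta_0+1/96<0.0474$ in variant I, and $\beta_*=\beta_0$ in variant II. In both variants $\beta_*<\beta$.

**An integer walk.** Independent unbiased rounding of a point $p$ of the chain gives an integer vector $y\in\operatorname{cell}(p)$ with
$$\mathbb E\bigl(\|M(y-p)\|^2+\|y-p\|_1\bigr)\le\sum_iw(p_i)\le4\varepsilon K.$$
For each pair, fix an outcome that attains this bound. Consecutive outcomes $y,y'$ differ by at most $9\varepsilon K$ unit steps.

To order these steps, subtract from their images under $M$ the mean of these images. The resulting vectors sum to zero, so we can always choose next one whose inner product with the current partial sum is nonpositive. Every partial sum then has squared norm at most $18\varepsilon K$. The resulting walk lies coordinatewise between $y$ and $y'$, and its image stays within $O(\sqrt{\varepsilon K})$ of $[My,My']$.

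Add $H_l$ to the part of the walk in phase $l$. All its points lie in $[0,z]$, because this box contains the cell of each of its points. By (8) and convexity, they satisfy
$$\|R(Ay-t_lb)\|^2\le\beta'K\tag{9}$$
for a constant $\beta'<\beta$, provided that $\varepsilon$ is small enough. The walk of each phase has at most $N$ steps. Its last point $y$ satisfies $\|y-t_lz\|_\infty\le3/2$, and $y+h_l$ is the first point of the next phase. The whole walk starts at $0$ and ends at $z$.

By Lemma 6 and (9), pruning never removes a point of the walk during its phase. Induction along the walk, with Lemma 7(3) between phases, shows that the algorithm returns $z$.

### 5.4 Putting Things Together

**Precision.** In $\operatorname{poly}(\phi)$ expected time we can sample a rational approximation $\tilde R$ of $R$ whose error on $b$ and on every column of $A$ is at most $\varepsilon/(10sZ)$. We use the test $\|\tilde R(Ay-tb)\|\le\sqrt{\beta K}-1$. It accepts only vectors that pass the exact test. For large $K$, it accepts every vector of the walk, by (9).

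The procedure $\operatorname{Round}$ uses $\tilde RA$. The slack in the numbers $\lambda_j$ covers the error, and the bound in Lemma 7(1) grows by at most $1$. The rest of the proof is unchanged.

**Number of operations.** Put $\lambda=0.8095$ in variant I and $\lambda=0.6919$ in variant II. By Lemma 1, the expected number of admissible keys in each phase is
$$O(e^{\lambda k'}r\Delta)=e^{\lambda k}\,r\Delta\,s^{O(1)}.$$
This holds whether or not the instance is feasible. With sparse vectors and a balanced search tree, one phase costs $n\cdot\operatorname{poly}(k,s,\log(nZ))$ operations per key. The expected total is
$$e^{\lambda k}\cdot n\,r\Delta\cdot L\cdot\operatorname{poly}(k,\log(nD))+\operatorname{poly}(\phi).$$

In variant I, both $L$ and $\log D$ are polynomial in $k$ and $\log(nr\Delta)$. In variant II, $L=O(n(k+1)^2D)$. Since $e^{0.8095}<2.247$ and $e^{0.6919}<1.998$, all factors polynomial in $k$ are absorbed. This proves Theorem 4. ∎

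## Appendix: Proof of Inequalities (2)

Put $t_*=5\pi^2/9=5.483\ldots$ and $\ell(x)=\ln\vartheta(t_*/x)$. Both $\ell$ and $\Psi$ are increasing. For $t\ge4.98$ we have $\ln\vartheta(t)\le2.001e^{-t}$. Hence, for $x\le1.1$,
$$\Psi(x)\le\Psi(1.1)\le2.001\int_1^\infty e^{-4.98v}\,dv<0.003.$$

For $x\ge1.1$, the derivative of $x\Psi(x)-xI(x)/8$ is
$$g(x)=\ell(x)-\tfrac18(2x-2-\ln x).$$
We have $g(1.1)<0.001$, so it suffices to show that $g$ decreases. Put $t=t_*/x<5$ and $\nu(t)=-\vartheta'(t)/\vartheta(t)$. Then
$$t_*g'(x)=t^2\nu(t)+t/8-t_*/4,\qquad t_*/4>1.37.$$

The function $\sqrt t\,\vartheta(t)=\sqrt\pi\,\vartheta(\pi^2/t)$ increases, so $\nu(t)\le1/(2t)$. For $t\le2$ this gives $t^2\nu(t)+t/8\le1.25$.

For $2\le t\le5$ we have $\sum_{j\ge2}j^2e^{-tj^2}\le2e^{-2t}$, and hence $\nu(t)\le2e^{-t}$. On this interval, $2t^2e^{-t}+t/8$ has a single maximum, near $t=2.27$, and its value there is less than $1.35$. So $g'<0$ in both cases. ∎
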